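# ON THE DUAL GAP FUNCTION AND THE CRITICAL STABILITY EXPONENTS OF A HALPERN-TYPE ITERATION ON BOUNDED SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask, for each individual problem, how much the constraint set may be perturbed in a Halpern-type iteration for a common solution of a fixed point problem and an inverse-strongly monotone variational inequality. We assume that the set is bounded, the step is constant, the Hausdorff error bounds are nonincreasing, and the anchoring weights $\alpha_n$ decrease to zero with $1/\alpha_{n+1}-1/\alpha_n$ bounded. If the set has interior points and the solution is not unique, the admissible error is, up to a factor arbitrarily close to one, the depth inside the set at which points with dual gap $o(\alpha_n)$ can approach every solution. For every problem, errors $\alpha_n^{1/k}$ are admissible for $k$ below a critical exponent and inadmissible above it. The possible exponents are exactly $1$ and the elements of $[2,\infty]$, and all of them occur on a square. Changing the step changes the exponent by a factor of at most two, and linear mappings in infinite dimension attain this factor.

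*Mathematics Subject Classification:* 47H05, 47H09, 47J25.

*Keywords:* inverse-strongly monotone mapping, Halpern iteration, Hausdorff distance, dual gap function, critical exponent.

## 1. Introduction and Preliminaries

Throughout, $H\neq\{0\}$ is a real Hilbert space and $\Omega\subset H$ is a nonempty bounded closed convex set of diameter $\Delta$. We write $P_C$ for the metric projection onto $C$, $d_H$ for the Hausdorff distance and $B(x,t)$ for a closed ball. The mapping $S:H\to H$ is nonexpansive, with fixed point set $F(S)$; it need not leave $\Omega$ invariant. The mapping $T:H\to H$ is $\alpha$-inverse-strongly monotone, that is,
$$\langle Tx-Ty,x-y\rangle\ge\alpha\|Tx-Ty\|^2\qquad(x,y\in H).$$
Let $VI(\Omega,T)$ be the set of $z\in\Omega$ with $\langle Tz,\xi-z\rangle\ge0$ for all $\xi\in\Omega$. We assume that the solution set $F=F(S)\cap VI(\Omega,T)$ is nonempty, and we fix a step $\lambda\in(0,2\alpha)$. Then
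$$\|(I-\lambda T)x-(I-\lambda T)y\|^2\le\|x-y\|^2-\lambda(2\alpha-\lambda)\|Tx-Ty\|^2.\tag{1.1}$$

Given closed convex sets $\Omega_n$ with $d_H(\Omega_n,\Omega)\le\sigma_n$, consider the iteration
$$x_0=u\in\Omega,\qquad x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nSP_{\Omega_n}(x_n-\lambda Tx_n).\tag{1.2}$$
With exact sets, schemes of this kind go back to [7, 8]. For iterations on approximately given sets, see [1, 2].

Xu and Wang [12] state that $x_n\to P_Fu$ when $\sigma_n/\alpha_n\to0$. They also allow unbounded sets, variable steps and perturbations of $S$ of size $o(\alpha_n)$. Such perturbations of $S$ move $x_n$ only by $o(1)$, so we keep $S$ exact. Their estimate (2.13) uses $\sigma_n$ where their projection lemma supplies $\sqrt{\sigma_n}$, and we do not rely on it. The general perturbation theory of [9], applied through the same square-root estimate, requires $\sqrt{\sigma_n}$ to be $o(\alpha_n)$ or summable. For alternating projections, stability with no rate at all is related to interior points and to regularity in [3, 6].

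These results give sufficient rates, or decide whether any rate is needed. We look for the rate that a given problem needs. Under the conditions of Section 2, the rate $\sigma_n=o(\alpha_n)$ of [12] either cannot be relaxed at all for the given problem, or can be relaxed at least to $\sigma_n^2=o(\alpha_n)$. Beyond this there is a continuum of thresholds, governed by the growth of a gap function towards the inside of $\Omega$. The main work is the lower bound, which constructs harmful perturbations for an arbitrary problem that is not well posed. It uses the classical device of bounding the dual gap at an average of the iterates (see [5]).

Put $Q=P_\Omega(I-\lambda T)$ and $W=SQ$. The mapping $Q$ is averaged and $F(Q)=VI(\Omega,T)$ (see [4]). If $Wx=x$ and $z\in F$, then $\|x-z\|\le\|Qx-z\|$, which forces $Qx=x$. Hence $F(W)=F$. Next put
$$A=I-(I-\lambda T)S.$$
Since $I-A$ is nonexpansive, $A$ is $\frac12$-inverse-strongly monotone. If $S=I$, then $A=\lambda T$. For $z,z'\in F$ we have $\langle Tz-Tz',z-z'\rangle\le0$, so the vector
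$$w=Az=\lambda Tz$$
does not depend on $z\in F$. It satisfies $\langle w,\xi-z\rangle\ge0$ for $\xi\in\Omega$.

The *dual gap function* of $A$ (see [10]) is
$$G(p)=\sup_{\xi\in\Omega}\langle A\xi,p-\xi\rangle .$$
It is convex, Lipschitz, and nonnegative on $\Omega$. By monotonicity,
$$G(p)\le\sup_{\xi\in\Omega}\langle Ap,p-\xi\rangle.\tag{1.3}$$
By Minty's lemma, its zeros in $\Omega$ are the fixed points of $QS$. These are exactly the points of $F$, because $p=QSp$ gives $Sp\in F(W)=F$ and then $p=Sp$.

The problem is *well posed* if every sequence $p_j\in\Omega$ with $G(p_j)\to0$ converges strongly. Then $F$ consists of one point, which is the limit of all such sequences. In finite dimension, well-posedness is the same as uniqueness of the solution.

The *depth* of $x\in H$ is
$$\rho(x)=\inf_{\|e\|=1}\ \sup_{\xi\in\Omega}\langle e,\xi-x\rangle .$$
This function is concave and $1$-Lipschitz. For $t\ge0$, separation shows that $\rho(x)\ge t$ if and only if $B(x,t)\subset\Omega$. If $B(o,r)\subset\Omega$ with $r>0$, then for $\xi\in\Omega$ and $0\le t\le r$ the point $\xi^{(t)}=\xi+(t/r)(o-\xi)$ satisfies
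$$\rho(\xi^{(t)})\ge t,\qquad\|\xi^{(t)}-\xi\|\le\Delta t/r.\tag{1.4}$$

Four lemmas will be used.

**Lemma 1.1.** [11] *Suppose that $0<\liminf\beta_n\le\limsup\beta_n<1$, with $\beta_n\in[0,1]$. If bounded sequences in a Banach space satisfy $x_{n+1}=\beta_nx_n+(1-\beta_n)t_n$ and $\limsup(\|t_{n+1}-t_n\|-\|x_{n+1}-x_n\|)\le0$, then $\|t_n-x_n\|\to0$.*

**Lemma 1.2.** *Let $z\in F$, $p\in\Omega$ and $q=(p+z)/2$. Then*
$$G(p)\le\langle w,p-z\rangle+\tfrac12\|p-z\|^2,\tag{1.5}$$
$$\|Aq-w\|^2+\lambda(2\alpha-\lambda)\|TSq-Tz\|^2+2\langle w,q-z\rangle\le2G(p).\tag{1.6}$$

*Proof.* For $\xi\in\Omega$,
$$\langle A\xi,p-\xi\rangle\le\langle w,p-z\rangle+\langle A\xi-w,p-z\rangle-\tfrac12\|A\xi-w\|^2,$$
which gives (1.5). Next, $\langle Aq,q-z\rangle=\langle Aq,p-q\rangle\le G(p)$, and
$$2\langle Aq-w,q-z\rangle=\|Aq-w\|^2+\|q-z\|^2-\|(I-\lambda T)Sq-(I-\lambda T)z\|^2.$$
Now (1.6) follows from (1.1) and $\|Sq-z\|\le\|q-z\|$. □

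**Lemma 1.3.** *Let $C$ be closed and convex with $d_H(C,\Omega)\le\sigma$. For $x,p\in H$ put*
$$y=P_C(x-\lambda Tx),\quad v=x-\lambda Tx-y,\quad E(p)=2\langle v+Ap,y-p\rangle+\|v+Ap\|^2.$$
*Then*
$$\|Sy-Sp\|^2\le\|y-p\|^2\le\|x-Sp\|^2-E(p),\tag{1.7}$$
$$\langle v,y-p\rangle\ge(\rho(p)-\sigma)\|v\|,\tag{1.8}$$
$$-E(z)\le\sigma^2+4\sigma\|w\|\qquad(z\in F).\tag{1.9}$$

*Proof.* We have $(I-\lambda T)x-(I-\lambda T)Sp=(y-p)+(v+Ap)$, and this vector has norm at most $\|x-Sp\|$. This proves (1.7). Since $v$ is normal to $C$ at $y$,
$$\langle v,y-p\rangle=\sup_{\xi\in C}\langle v,\xi-p\rangle\ge\sup_{\xi\in\Omega}\langle v,\xi-p\rangle-\sigma\|v\|,$$
which gives (1.8). Finally, $\langle v,y-z\rangle\ge-\sigma\|v\|$ and $\langle w,y-z\rangle\ge-\sigma\|w\|$. Hence
$$-E(z)\le2\sigma\|v+w\|+4\sigma\|w\|-\|v+w\|^2,$$
and (1.9) follows. □

The last lemma provides the perturbations. A slightly tilted cut keeps a given point $q$ in the interior, but cuts off a distant point unless that point is deeper than the level prescribed for $q$.

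**Lemma 1.4.** *Let $\delta,\sigma\in(0,\Delta]$, $\theta\in[0,1)$ and $s=\delta(1-\theta)\sigma/(20\Delta)$. Suppose that $\rho(q)\ge\theta\sigma$ and $\|a-q\|\ge\delta/2$. Then there is a closed convex set $C$ with $d_H(C,\Omega)\le\sigma$ such that $y=P_Ca$ and $v=a-y$ satisfy*
$$\langle v,y-q\rangle\ge s\|v\|,\qquad\rho(y)\ge\theta\sigma+2s-3\|v\|.\tag{1.10}$$

*Proof.* Choose a unit vector $e$ such that $b=\sup_{\xi\in\Omega}\langle e,\xi\rangle$ satisfies $b-\langle e,a\rangle\le\rho(a)+s$. Put
$$f=\frac{5s(a-q)}{\|a-q\|^2},\qquad\ell(x)=\langle e,x\rangle-b+\theta\sigma-2s+\langle f,x-q\rangle,$$
and let $C=\{x:\operatorname{dist}(x,\Omega)\le\sigma,\ \ell(x)\le0\}$.

We have $\|f\|\le(1-\theta)\sigma/(2\Delta)\le\frac12$, so $\ell$ is $2$-Lipschitz. For $\xi\in\Omega$,
$$\ell(\xi-\sigma e)\le-(1-\theta)\sigma+\|f\|(\Delta+\sigma)\le0.$$
Thus $\xi-\sigma e\in C$, and $d_H(C,\Omega)\le\sigma$.

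Since $\ell(q)\le-2s$ and $s\le\sigma$, we have $B(q,s)\subset C$. This gives the first inequality in (1.10). Moreover,
$$2\|v\|\ge\ell(a)-\ell(y)\ge\ell(a)\ge\theta\sigma+2s-\rho(a).$$
As $\rho(y)\ge\rho(a)-\|v\|$, the second inequality follows. □

## 2. Main Results

We keep the assumptions of Section 1 on $\Omega,S,T,\lambda$, and impose the following conditions on the sequences in (1.2).

$(C_1)$: $\alpha_n\in(0,1)$, $\alpha_n\to0$, and $0\le1/\alpha_{n+1}-1/\alpha_n\le L$ for some $L\ge1$.

$(C_2)$: $\beta_n,\gamma_n\ge0$, $\alpha_n+\beta_n+\gamma_n=1$, and $0<\liminf\beta_n\le\limsup\beta_n<1$.

$(C_3)$: $0<\sigma_{n+1}\le\sigma_n$ and $\sigma_n\to0$.

Condition $(C_1)$ implies $\sum\alpha_n=\infty$, and it holds for $\alpha_n=(n+2)^{-a}$ with $0<a\le1$.

We call $\{\sigma_n\}$ *admissible* if $x_n\to P_Fu$ strongly for every $u\in\Omega$ and all closed convex sets $\Omega_n$ with $d_H(\Omega_n,\Omega)\le\sigma_n$. For $\theta>0$, a solution $z\in F$ is *$\theta$-accessible* if there are points $p_n$, defined for large $n$, such that
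$$p_n\to z,\qquad B(p_n,\theta\sigma_n)\subset\Omega,\qquad G(p_n)/\alpha_n\to0 .$$

**Theorem 2.1.** *Assume $(C_1)$–$(C_3)$. The sequence $\{\sigma_n\}$ is admissible if the problem is well posed, and also if $\sigma_n^2+\|w\|\sigma_n=o(\alpha_n)$. If the problem is not well posed, the following statements hold.*

(1) *Let $\operatorname{int}\Omega\ne\emptyset$. If $0<\theta<\theta_1\le1$ and every solution is $\theta_1$-accessible, then $\{\theta\sigma_n\}$ is admissible. Conversely, if $\{\sigma_n\}$ is admissible, then every solution is $\theta$-accessible for some $\theta>0$, and for every $\theta\in(0,1)$ when $F$ has more than one point.*

(2) *If $w\ne0$, then $\{\sigma_n\}$ is admissible if and only if $\sigma_n/\alpha_n\to0$.*

(3) *If $w=0$ and $\operatorname{int}\Omega=\emptyset$, then $\{\sigma_n\}$ is admissible if and only if $\sigma_n^2/\alpha_n\to0$.*

*Proof.* Let $y_n,v_n,E_n$ be the objects of Lemma 1.3 for $x=x_n$ and $C=\Omega_n$. Put $N_m=\lfloor1/(2L\alpha_m)\rfloor$. By $(C_1)$ we have $m-N_m\to\infty$ and, for large $m$,
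$$\frac1{4L}\le N_m\alpha_m\le\frac12,\qquad\frac23\alpha_m\le\alpha_n\le2\alpha_m\quad\text{if }|n-m|\le N_m.\tag{2.1}$$

*Step 1. Asymptotic regularity and the well-posed case.* The sequence $\{y_n\}$ is bounded, hence so is $\{x_n\}$. Adding the variational inequalities of the two projections gives
$$\|P_{\Omega_n}a-P_\Omega a\|^2\le\sigma_n\big(\|a-P_{\Omega_n}a\|+\|a-P_\Omega a\|\big),$$
so $Sy_n-Wx_n\to0$. Thus $t_n=(\alpha_nu+\gamma_nSy_n)/(1-\beta_n)$ satisfies $t_n-Wx_n\to0$. Since $W$ is nonexpansive, Lemma 1.1 yields $x_n-Wx_n\to0$. By the demiclosedness principle [4], all weak cluster points of $\{x_n\}$ lie in $F(W)=F$. Therefore
$$\limsup_{n\to\infty}\langle u-z,x_n-z\rangle\le0\qquad\text{for }z=P_Fu.\tag{2.2}$$

Put $p_n=Qx_n$. The vector $x_n-\lambda Tx_n-p_n$ is normal to $\Omega$ at $p_n$, and its sum with $Ap_n$ is $(I-\lambda T)x_n-(I-\lambda T)Wx_n$. By (1.3),
$$G(p_n)\le\Delta\|x_n-Wx_n\|\to0.$$
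If the problem is well posed, then $p_n\to z$. Hence $Wx_n=Sp_n\to z$ and $x_n\to z$.

*Step 2. A criterion for convergence.* Let $z=P_Fu$. Suppose that there are $z_m\to z$ and $0\le\varepsilon_m=o(\alpha_m)$ such that, for large $m$,
$$\|Sy_n-z_m\|^2\le\|x_n-z_m\|^2+\varepsilon_m\qquad(n\ge m).\tag{2.3}$$
We show that $x_n\to z$. For $n\ge m$,
$$\|x_{n+1}-z_m\|^2\le(1-\alpha_n)\|x_n-z_m\|^2+\varepsilon_m+2\alpha_n\langle u-z_m,x_{n+1}-z_m\rangle .$$
By (2.1) and (2.2), for $m\le n<m+N_m$ the last two terms add up to at most $\eta_m\alpha_n$, where $0\le\eta_m\to0$. Iterating, and then replacing $z_m$ by $z$, we get
$$\|x_n-z\|^2\le\|x_m-z\|^2\prod_{j=m}^{n-1}(1-\alpha_j)+o(1)$$
as $m\to\infty$, uniformly for $m\le n\le m+N_m$.

For $n=m+N_m$ the product is at most $e^{-1/(6L)}$. Hence $x_{m_j}\to z$ along the sequence $m_{j+1}=m_j+N_{m_j}$ started at a large index. The same estimate covers the intermediate indices, so $x_n\to z$.

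By (1.7) and (1.9), inequality (2.3) holds with $z_m=z$ and $\varepsilon_m=\sigma_m^2+4\|w\|\sigma_m$. This completes the proof of the first assertion and of sufficiency in (2) and (3).

*Step 3. Sufficiency in (1).* Call a sequence $q_m\in\Omega$ *accurate* if
$$\sup\{\langle Aq_m,q_m-y\rangle:\operatorname{dist}(y,\Omega)\le\sigma_m\}=o(\alpha_m).$$

**Claim A.** *If $z$ is $\theta_1$-accessible and $0<\theta<\theta_1\le1$, there is an accurate sequence $q_m\to z$ with $\rho(q_m)\ge\theta\sigma_m$ for large $m$.*

Take $p_m$ from the definition of accessibility. Choose $\varepsilon_m>0$ with $\varepsilon_m=o(\alpha_m)$ and $G(p_m)=o(\varepsilon_m)$. The mapping $x\mapsto Ax+\varepsilon_m(x-p_m)$ is Lipschitz and strongly monotone. Its variational inequality on $K_m=\{x:\rho(x)\ge\theta\sigma_m\}$ therefore has a solution $q_m$.

Put $b_m=Aq_m+\varepsilon_m(q_m-p_m)$. Since $B(p_m,(\theta_1-\theta)\sigma_m)\subset K_m$,
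$$(\theta_1-\theta)\sigma_m\|b_m\|\le\langle b_m,p_m-q_m\rangle\le G(p_m)-\varepsilon_m\|p_m-q_m\|^2 .$$
Thus $q_m\to z$ and $\sigma_m\|b_m\|=o(\alpha_m)$. By (1.4), every $y$ with $\operatorname{dist}(y,\Omega)\le\sigma_m$ lies within $(1+\Delta/r)\sigma_m$ of $K_m$. Hence
$$\langle Aq_m,q_m-y\rangle\le(1+\Delta/r)\sigma_m\|b_m\|+O(\varepsilon_m),$$
and the claim follows.

Now let $d_H(\Omega_n,\Omega)\le\theta\sigma_n$, and apply Claim A to $z=P_Fu$. For $n\ge m$, (1.8) gives $\langle v_n,y_n-q_m\rangle\ge0$. So $-E_n(q_m)\le o(\alpha_m)$ uniformly in $n\ge m$. By (1.7), condition (2.3) holds with $z_m=Sq_m$, and $x_n\to z$.

*Step 4. Averages over blocks.* From now on the problem is not well posed and $\{\sigma_n\}$ is admissible. Fix $z\in F$ and take $u=z$. For every permitted choice of sets we have $x_n\to z$, and $y_n\to z$ by (1.7) and (1.9). Put
$$J_m=\{m-N_m+1,\dots,m\},\qquad M_m[c_n]=\frac{\sum_{n\in J_m}\gamma_nc_n}{\sum_{n\in J_m}\gamma_n}.$$

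The numbers $f_n(p)=\|x_n-Sp\|^2-\|z-Sp\|^2$ tend to zero uniformly in $p\in\Omega$. Convexity of the squared norm and (1.7) give
$$\gamma_nE_n(p)\le(1-\alpha_n)f_n(p)-f_{n+1}(p).$$
By (2.1) and $(C_2)$, we have $\sum_{J_m}\alpha_n\le1$, and $\alpha_m\sum_{J_m}\gamma_n$ is bounded away from zero for large $m$. Summing over $J_m$, we obtain
$$\sup_{p\in\Omega}M_m[E_n(p)]\le o(\alpha_m).\tag{2.4}$$

Each conclusion of Steps 5 and 6 says that a numerical sequence tends to zero. For $\theta$-accessibility this sequence is
$$\inf\{\|p-z\|+G(p)/\alpha_m:\rho(p)\ge\theta\sigma_m\}.$$
Every infinite set of indices has an infinite subset $\Lambda$ for which the blocks $J_m$, $m\in\Lambda$, are disjoint. It therefore suffices to argue along such a set $\Lambda$, consisting of large indices. Outside these blocks we put $\Omega_n=\Omega$. On $J_m$, condition $(C_3)$ permits any sets within distance $\sigma_m$ of $\Omega$.

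Since the problem is not well posed, there are $\delta>0$ and $p_j\in\Omega$ with $\|p_j-z\|\ge2\delta$ and $G(p_j)\to0$. By (1.6), among the midpoints $(p_j+z)/2$ we can select points $q_m\in\Omega$ with
$$\|q_m-z\|\ge\delta,\qquad\|Aq_m-w\|\le\alpha_m^2,\qquad\langle w,q_m-z\rangle\le\alpha_m^2.\tag{2.5}$$

*Step 5. Necessity when $w\ne0$.* Put $q_m'=q_m-\sigma_mw/\|w\|$. For $n\in J_m$, $m\in\Lambda$, take $\Omega_n=\operatorname{conv}(\Omega\cup\{q_m'\})$. This set is closed and lies within distance $\sigma_m$ of $\Omega$.

Write $y_n=q_m'+\tau_n(\xi_n-q_m')$ with $\xi_n\in\Omega$ and $\tau_n\in[0,1]$. Since $y_n\to z$, we have $\tau_n\ge\delta/(4\Delta)$ for large $m$. By (2.5),
$$\langle Aq_m,\xi_n-q_m'\rangle\ge\sigma_m\|w\|-O(\alpha_m^2).$$
Using $\langle v_n,y_n-q_m'\rangle\ge0$, we find
$$\begin{aligned}E_n(q_m)&=2\langle v_n+Aq_m,y_n-q_m'\rangle+\|v_n+Aq_m+q_m'-q_m\|^2-\sigma_m^2\\&\ge\frac{\delta\|w\|}{2\Delta}\sigma_m-\sigma_m^2-O(\alpha_m^2).\end{aligned}$$
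Now (2.4) gives $\sigma_m=o(\alpha_m)$, which proves (2). If $\Omega$ has interior points, then (1.4) and (1.5), applied to $z^{(\sigma_m)}$, show that $z$ is $1$-accessible. So (1) also holds when $w\neq0$.

*Step 6. Gaining depth when $w=0$.*

**Claim B.** *Let $w=0$, $z\in F$, $\delta>0$, $\theta\in[0,1)$ and $c=\delta/(20\Delta)$. Suppose that some accurate sequence satisfies $\|q_m-z\|\ge\delta$ and $\rho(q_m)\ge\theta\sigma_m$ for large $m$. If $\operatorname{int}\Omega=\emptyset$, then $\sigma_m^2=o(\alpha_m)$. Otherwise $z$ is $(\theta+c(1-\theta))$-accessible.*

Put $s_m=c(1-\theta)\sigma_m$. We define the sets recursively. Let $n\in J_m$, $m\in\Lambda$, and $a_n=x_n-\lambda Tx_n$. If $\|a_n-q_m\|\ge\delta/2$, let $\Omega_n$ be the set given by Lemma 1.4 for $a_n,q_m,\sigma_m$. Otherwise let $\Omega_n=\Omega$.

Admissibility and $Tz=0$ give $a_n\to z$. So for large $m\in\Lambda$ the first alternative occurs on all of $J_m$. By accuracy and (1.10),
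$$E_n(q_m)\ge2s_m\|v_n\|-o(\alpha_m)$$
uniformly on $J_m$. With $V_m=M_m[\|v_n\|]$, inequality (2.4) yields
$$\sigma_mV_m=o(\alpha_m).\tag{2.6}$$

Put $\bar y_m=M_m[y_n]$, so that $\bar y_m\to z$. For $p\in\Omega$ and $n\in J_m$, (1.8) gives
$$E_n(p)\ge2\langle Ap,y_n-p\rangle-2\sigma_m\|v_n\|.$$
We average this inequality and use (2.4) and (2.6). We also average (1.10), using the concavity of $\rho$. The results are
$$G(\bar y_m)\le o(\alpha_m),\qquad\rho(\bar y_m)\ge\theta\sigma_m+2s_m-3V_m.\tag{2.7}$$

If $\operatorname{int}\Omega=\emptyset$, then $\rho\le0$ everywhere. Hence $3V_m\ge2s_m$, and (2.6) gives $\sigma_m^2=o(\alpha_m)$.

Suppose that $\operatorname{int}\Omega\ne\emptyset$. For indices with $3V_m\le s_m$, take $p_m=\bar y_m$. Along the remaining indices, (2.6) gives $\sigma_m^2=o(\alpha_m)$. There we take $p_m=z^{(\sigma_m)}$, for which $G(p_m)=O(\sigma_m^2)$ by (1.5). In both cases
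$$p_m\to z,\qquad\rho(p_m)\ge\theta\sigma_m+s_m,\qquad G(p_m)=o(\alpha_m).$$
This proves the claim.

*Step 7. Necessity when $w=0$.* The sequence in (2.5) is accurate. Claim B with $\theta=0$ proves necessity in (3), and proves accessibility for some positive $\theta$ in (1).

Finally, let $\operatorname{int}\Omega\neq\emptyset$ and let $z,z'\in F$ be distinct. Put $\delta=\|z-z'\|/2$ and $c=\delta/(20\Delta)$. Let $\theta^*>0$ be the supremum of those $\theta\in(0,1]$ for which both points are $\theta$-accessible.

For $0<\theta<\theta^*$, Claim A gives an accurate sequence of depth at least $\theta\sigma_m$ converging to $z'$. We use it in Claim B for $z$, and then exchange the two points. This gives
$$\theta^*\ge\theta+c(1-\theta).$$
Letting $\theta\uparrow\theta^*$, we conclude that $\theta^*=1$. □

Define the *critical exponent* of the problem by
$$\kappa=\sup\{k>0:\{\alpha_n^{1/k}\}\text{ is admissible}\}.$$
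The errors $\alpha_n^{1/k}$ are then admissible for $k<\kappa$ and inadmissible for $k>\kappa$. When $\operatorname{int}\Omega\neq\emptyset$, put
$$\varphi(t)=\inf\{G(p):B(p,t)\subset\Omega\}.$$
This function is nondecreasing, and finite for small $t$.

**Corollary 2.2.** *Assume $(C_1)$–$(C_3)$. Then $\kappa\in\{1\}\cup[2,\infty]$, and $\kappa$ does not depend on $\{\alpha_n\},\{\beta_n\},\{\gamma_n\}$. If the problem is not well posed and $\operatorname{int}\Omega\ne\emptyset$, then*
$$\kappa=\sup\{k>0:\varphi(t)=O(t^k)\text{ as }t\downarrow0\}.\tag{2.8}$$
*If in that case also $\varphi(2t)=O(\varphi(t))$ as $t\downarrow0$, then $\{\sigma_n\}$ is admissible if and only if $\varphi(\sigma_n)/\alpha_n\to0$.*

*Proof.* By Theorem 2.1, $\kappa=\infty$ for well-posed problems, $\kappa=1$ in case (2), $\kappa=2$ in case (3), and $\kappa\ge2$ whenever $w=0$. It remains to consider case (1).

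If $\{\sigma_n\}$ is admissible, Theorem 2.1 gives $\varphi(\theta\sigma_n)=o(\alpha_n)$ for some $\theta>0$.

Conversely, suppose that $\varphi(R\sigma_n)=o(\alpha_n)$ for every $R>0$. A diagonal choice gives $R_n\to\infty$ and points $q_n$ with $\rho(q_n)\ge2R_n\sigma_n$ and $G(q_n)=o(\alpha_n)$. For $z\in F$, the points $p_n=z+(q_n-z)/R_n$ tend to $z$. Concavity of $\rho$ and convexity of $G$ give $\rho(p_n)\ge2\sigma_n$ and $G(p_n)=o(\alpha_n)$. Theorem 2.1, applied to $\{2\sigma_n\}$ with $\theta=\frac12$, shows that $\{\sigma_n\}$ is admissible.

These two implications prove the last assertion. The second also proves that $\kappa$ is at least the right side of (2.8).

If $\{\alpha_n^{1/k}\}$ is admissible, the first implication gives $\varphi(\theta\alpha_n^{1/k})\le\alpha_n$ for large $n$. For $\theta\alpha_{n+1}^{1/k}\le t\le\theta\alpha_n^{1/k}$ we then have
$$\varphi(t)\le\alpha_n\le(1+L)\alpha_{n+1}\le(1+L)(t/\theta)^k.$$
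This completes the proof of (2.8). □

**Example 2.3.** *Every value in $\{1\}\cup[2,\infty]$ occurs.* Let $\Omega=[0,1]^2$, $S=I$ and $T(\xi_1,\xi_2)=(0,h(\xi_2))$, where $h\ge0$ is nondecreasing and $1/\alpha$-Lipschitz. We specify $h$ on $[0,1]$ and extend it by constants. The bottom edge lies in $F$, so the problem is not well posed. For $p\in\Omega$ and $t\le\frac12$,
$$G(p)=\lambda\max_{0\le s\le p_2}(p_2-s)h(s),\qquad\varphi(t)=\lambda\max_{0\le s\le t}(t-s)h(s).$$

For $h\equiv1$ we get $\kappa=1$. For $h(s)=cs^{k-1}$, with $k\ge2$ and $c>0$ small, $\varphi$ is a positive multiple of $t^k$. Hence $\kappa=k$, and $\{\sigma_n\}$ is admissible exactly when $\sigma_n^k/\alpha_n\to0$.

For $h(s)=ce^{-1/s}$ we get $\kappa=\infty$, and Theorem 2.1 locates the threshold together with its constant:
$$\sigma_n=\frac b{\log(1/\alpha_n)}\quad\text{is admissible for }0<b<1\text{ and inadmissible for }b>1.$$
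Indeed, $F$ is the bottom edge. For $b=1$, each solution is approached by points of depth $\sigma_n$ and height $\sigma_n$, at which $G\le\lambda c\,\sigma_n\alpha_n$. So each solution is $1$-accessible, and every $b<1$ is admissible. For $b>1$, choose $\theta<1$ and $b'$ with $1<b'<\theta b$. Then
$$\varphi(\theta\sigma_n)\ge\frac{\lambda c(\theta b-b')\,\alpha_n^{1/b'}}{\log(1/\alpha_n)},$$
which is not $o(\alpha_n)$.

When $S=I$, the step only multiplies $G$ by a constant and has no effect on $\kappa$. This is no longer true when the nonexpansive mapping is present. We now write $A_\lambda,G_\lambda,\varphi_\lambda$ and $\kappa(\lambda)$.

**Theorem 2.4.** *Assume $(C_1)$ and $(C_2)$. For every problem as in Section 1,*
$$\kappa(\lambda)\le2\kappa(\mu)\qquad\text{for all }\lambda,\mu\in(0,2\alpha).$$
*For every real $k\ge2$ there is a problem on a half-ball of an infinite-dimensional space, with linear $S,T$ and $\alpha=\frac12$, such that $\kappa(\frac12)=2k$ and $\kappa(\lambda)=k$ for every other $\lambda\in(0,1)$.*

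*Proof.* Let $z\in F$, $p\in\Omega$ and $q=(p+z)/2$. We have
$$A_\mu q-\mu Tz=(A_\lambda q-\lambda Tz)+(\mu-\lambda)(TSq-Tz).$$
By (1.3), (1.6) and the boundedness of $G_\lambda$ on $\Omega$,
$$G_\mu(q)\le\Delta\|A_\mu q-\mu Tz\|+\mu\langle Tz,q-z\rangle\le c_0\sqrt{G_\lambda(p)},$$
with $c_0$ independent of $p$. Thus well-posedness does not depend on the step.

If $\operatorname{int}\Omega\ne\emptyset$, the same inequality gives $\varphi_\mu(t/2)\le c_0\sqrt{\varphi_\lambda(t)}$. In case (1) of Theorem 2.1, formula (2.8) now yields $\kappa(\lambda)\le2\kappa(\mu)$. In all other cases $\kappa$ does not depend on the step.

For the example, let $H=L^2((0,1);\mathbb C)$ with $\langle x,y\rangle=\operatorname{Re}\int_0^1x\bar y$. Put
$$Tx(s)=(is+s^2)x(s),\qquad Sx(s)=e^{is/2}x(s),\qquad f(s)=\sqrt{2/k}\;s^{1/k-1/2},$$
and let $\Omega=\{x:\|x\|\le1,\ \langle f,x\rangle\ge0\}$. Then $T$ is $\frac12$-inverse-strongly monotone, $S$ is an isometry, and $F=\{0\}$. Also
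$$\|f\mathbf 1_{(0,\eta)}\|=\eta^{1/k},\qquad\rho(x)=\min\{1-\|x\|,\langle f,x\rangle\}\quad(x\in\Omega).$$
The mapping $A_\lambda$ is multiplication by
$$a_\lambda(s)=1-\big(1-\lambda(is+s^2)\big)e^{is/2}=i(\lambda-\tfrac12)s+O(s^2).$$
Since $|1-\lambda(is+s^2)|<1$ on $(0,1]$, we have $\operatorname{Re}a_\lambda>0$ there.

For $0<t\le\frac12$, put $\eta=(2t)^k$ and $p=f\mathbf 1_{(0,\eta)}/(4t)$. Then $\|p\|=\frac12$ and $\rho(p)=t$. By (1.3),
$$G_\lambda(p)\le2\|A_\lambda p\|\le\sup_{(0,\eta)}|a_\lambda|.$$
Hence the problem is not well posed, and $\varphi_{1/2}(t)=O(t^{2k})$. So $\kappa(\frac12)\ge2k$.

Now let $\lambda\ne\frac12$. There are $c_1,c_2>0$ such that $|a_\lambda(s)|\ge c_1s$ and $0<\operatorname{Re}(1/a_\lambda(s))\le c_2$ on $(0,1]$. For $0<t\le\frac12$, put
$$\eta=(t/2)^k,\qquad\nu=c_3t^{k-1},\qquad\xi=\nu f\mathbf 1_{(\eta,1)}/a_\lambda,$$
where $c_3=\min\{2^{1-k}c_1,\,1/(4c_2)\}$. Then
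$$\|\xi\|\le\nu c_1^{-1}\eta^{1/k-1}\le1,\qquad0\le\langle f,\xi\rangle\le c_2\nu\le t/4,$$
where the last inequality uses $k\ge2$. So $\xi\in\Omega$. For every $p$ with $\rho(p)\ge t$,
$$G_\lambda(p)\ge\langle A_\lambda\xi,p-\xi\rangle=\nu\langle f\mathbf 1_{(\eta,1)},p-\xi\rangle\ge\nu\Big(t-\frac t2-\frac t4\Big)=\frac{c_3}4t^k.$$
Thus $\kappa(\lambda)\le k$. Altogether $2k\le\kappa(\frac12)\le2\kappa(\lambda)\le2k$, so equality holds throughout. □

**Remark 2.5.** The lower bounds use an anchor in $F$, but the failure of convergence to $P_Fu$ persists for all nearby anchors. Indeed, for fixed sets $\Omega_n$, both $u\mapsto x_n$ and $P_F$ are nonexpansive.

Without the doubling condition of Corollary 2.2, Theorem 2.1(1) does not decide the borderline factor $\theta=1$. For problems that have a unique solution and are not well posed, which exist only in infinite dimension, it determines the admissible error up to a constant factor.
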